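\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newenvironment{proofof}[1]{\textit{Proof of #1.}}{\hfill$\square$}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ti}{\tilde\imath}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\LARGE \bf Data-driven static input-to-state stabilization\\ with respect to measurement errors is robustly undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given noisy input/state data of a polynomial input-affine system, we ask whether some static feedback and a common Lyapunov function achieve global input-to-state stability (ISS) with respect to measurement errors for all consistent dynamics.
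When the list of monomials is part of the input, this question is $\Sigma^1_1$-complete, hence neither decidable nor semidecidable.
Hardness holds with 15 states and 4 inputs, on instances whose answer survives perturbations of known size in the data and in the noise bound, and whose plants are all stabilized by one fixed feedback if the state is measured exactly.
Thus no algorithmically generated hierarchy of sum-of-squares programs, convex or bilinear, is both sound and complete for this problem.
Moreover, on an open set of data the problem has a smooth solution, although no computable and no semialgebraic static feedback makes the true plant ISS.
\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) \cite{sontag2008} with respect to measurement errors expresses that a feedback loop degrades gracefully when its sensor does.
It is also the starting hypothesis of the event-triggered scheme in \cite{tabuada}, whose triggering rule is read off an ISS Lyapunov function of a static feedback loop.
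The property can be enforced for strict-feedback systems \cite{fk}, but not for every stabilizable system \cite{freeman,fah}.
So one would like a procedure that finds such a feedback whenever there is one.

Chen, Bisoffi and De Persis \cite{chen2023} posed this design problem for polynomial systems known only through noisy data, and gave a sufficient condition in the form of a bilinear sum-of-squares (SOS) program.
It is natural to hope that higher degrees, richer function classes or a convex reformulation would close the gap to necessity.
Noise appears to support this hope: it forces a solution to work for an open set of models, and on bounded domains robustness margins are known to make verification and synthesis algorithmically solvable \cite{ab,liu}.

This work shows that the gap cannot be closed, and determines the exact complexity of the problem of \cite{chen2023}.
Its solvability is $\Sigma^1_1$-complete, so it cannot be decided even with an oracle for the halting problem.
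This remains so if the answer is promised to be constant on a given neighborhood of the data.
There are also data for which a smooth solution exists but every solution is noncomputable.
The argument has three ingredients:
(i)~far from the origin, a measurement error can conceal the bounded components of the state, so a static feedback is in effect a coloring of the remaining components;
(ii)~the concealed components run a finite automaton that inspects this coloring and prevents convergence unless it encodes a tiling;
(iii)~the automaton is realized by a polynomial plant in such a way that a correct coloring tolerates small variations of all coefficients.

The scope of the result is as follows.
It concerns static time-invariant feedback and global ISS, as in \cite{chen2023}, and says nothing about controllers with memory or a clock.
The dimensions are fixed, but the monomials and their degrees depend on the instance, and they are not all the monomials up to a total degree.
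The robustness margin is computable but very small.

As for related work, data-based SOS conditions for polynomial systems are given in \cite{guo,huang} for stabilization and in \cite{chen2024} for ISS with respect to actuator and process disturbances.
Polynomial Lyapunov functions may fail to exist \cite{akp,zhao}, and classical hardness results in control are surveyed in \cite{bt}.
Closest to this work, Korda \cite{korda} proved that Lyapunov stability of polynomial vector fields is undecidable, and Shevchenko, Liu and Liu \cite{sll} proved that global asymptotic stability of homogeneous ones is complete among the semidecidable problems.
These results hold at fixed degree, for exactly given coefficients.
We know of no published result on polynomial systems in which undecidability of stabilization persists under a given margin, or in which stabilizing controllers exist but none is computable.
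We borrow several ideas: recurring tilings from Harel \cite{harel}, the tile sets of \cite{drs,as}, the encoding of constraints in memoryless policies from Littman \cite{littman}, the comparison of two noncommunicating provers from \cite{bgkw}, and trigonometric error correction in polynomial differential equations from \cite{gcb}.

\emph{Structure.}
Section~\ref{sec:prel} collects preliminaries, Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the results.
The plant is built in Section~\ref{sec:plant}.
Sections~\ref{sec:yes} and~\ref{sec:no} prove the two directions of the reduction.

\section{Preliminaries}
\label{sec:prel}

\subsection{Notation}

The Euclidean and maximum norms of a vector are $|\cdot|$ and $|\cdot|_\infty$, with distances $\dist$ and $\dist_\infty$, and $\|\cdot\|$ is the induced 2-norm.
The unit vectors of $\real^2$ are $\be_1,\be_2$.
We identify $\mathbb{C}$ with $\real^2$ and let $\N$ contain $0$.
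Classes $\mathcal K_\infty$ and $\mathcal{KL}$ are as in \cite{sontag2008}.

For computability we follow \cite{rogers}.
A set is $\Sigma^1_1$ if membership in it amounts to the existence of a sequence of integers satisfying an arithmetical condition.
It is $\Sigma^1_1$-complete if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map; then neither it nor its complement is semidecidable.
The hyperarithmetical oracles include the empty one, the halting problem and all its finite iterates.
An oracle \emph{computes} a real function $k$ if a machine with that oracle approximates $k(x)$ to any requested accuracy from rational approximations of $x$.
A \emph{tree} is a set of finite sequences in $\N$ closed under taking prefixes.
A \emph{path} is an infinite sequence with all prefixes in the tree.

\subsection{Auxiliary results}

\begin{fact}[Kleene, see {\cite[Ch.~16]{rogers}}]
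\label{fact:kleene}
For every $\Sigma^1_1$ set, one can compute from an integer a program deciding a tree that has a path if and only if the integer is in the set.
Some decidable tree has a path but no hyperarithmetical path.
\end{fact}

A \emph{tile set} is a finite set $\mathcal T$ with relations $\mathcal R_1,\mathcal R_2\subseteq\mathcal T^2$.
A \emph{tiling} of a subset of $\Z^2$ is a map $\mathsf t$ from it to $\mathcal T$ with $(\mathsf t(\bn),\mathsf t(\bn+\be_l))\in\mathcal R_l$, $l=1,2$, whenever both values are defined.

\begin{fact}[\cite{drs,as}]
\label{fact:drs}
Let $\mathcal S$ be the set of bi-infinite sequences over a finite alphabet that avoid a computably enumerable set of words.
There is a tile set, with a letter attached to each tile, such that the arrays of letters of the tilings of $\Z^2$ are exactly the arrays $(n_1,n_2)\mapsto s_{n_1}$ with $s\in\mathcal S$.
\end{fact}

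In a \emph{marked} tile set some tiles are marked, and two tiles related by $\mathcal R_2$ are both marked or both unmarked.
A tiling of $\Z^2$ or $\Z\times\N$ is \emph{recurrent} if infinitely many columns $n_1>0$ are marked.

\begin{lemma}
\label{lem:tree}
From a program deciding a tree $\Upsilon$ one can compute a marked tile set with the following properties.
If $\Upsilon$ has a path, $\Z^2$ has a recurrent tiling.
Every recurrent tiling of $\Z\times\N$ computes a path of $\Upsilon$.
\end{lemma}
\begin{proof}
Enumerate the finite sequences as $\mathsf s_1,\mathsf s_2,\dots$
Let $\mathcal S\subset\{0,1,2\}^\Z$ avoid the words $1\,2^P0^l\,1$ for which program $P$ halts and rejects $\mathsf s_l$, and the words $1\,2^P0^l\,1\,2^{\tilde P}0^{\tilde l}\,1$ for which $\mathsf s_{\tilde l}$ is not a one-term extension of $\mathsf s_l$.
Apply Fact~\ref{fact:drs}, once and for all, to $\mathcal S$.
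Given the program $P$ of $\Upsilon$, equip each tile with a counter, which is $0$ for letter $1$, any of $1,\dots,P$ for letter $2$, and $P+1$ for letter $0$.
Require that the counter be constant in columns and increase by one to the right, except that $P+1$ is followed by $P+1$ or $0$.
Mark the tiles with counter $0$.

A path with prefixes $\mathsf s_{l_1},\mathsf s_{l_2},\dots$ gives the sequence $\cdots000\,1\,2^P0^{l_1}\,1\,2^P0^{l_2}\cdots\in\mathcal S$, hence a recurrent tiling.
Conversely, letters are constant along the columns of a tiling of $\Z\times\N$.
A pointwise limit of its downward translates is a tiling of $\Z^2$ with the same sequence of letters, which therefore lies in $\mathcal S$.
If the tiling is recurrent, the gaps between successive letters $1$ list successive prefixes of a path.
\end{proof}

\begin{fact}[\cite{sw96,lsw}]
\label{fact:converse}
Let $f(x,d)$ be locally Lipschitz with $f(0,d)=0$, and let $d(\cdot)$ range over the measurable signals with values in a compact set.
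If the origin of $\dot x=f(x,d)$ is stable uniformly in $d(\cdot)$ and every solution is complete and converges to it, then there are a smooth $V$ and $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and $\langle\nabla V(x),f(x,d)\rangle\le-\alpha_3(|x|)$ for all $x$ and all $d$ in that set.
\end{fact}

\section{Data-based problem formulation}
\label{sec:problem}

We recall the setting of \cite{chen2023}.
The plant has state $x\in\real^n$, input $u\in\real^m$ and dynamics
\[
\dot x=\theta\,\phi(x,u),\qquad \theta=[A\ B],\qquad \phi(x,u):=\begin{bmatrix}Z(x)\\W(x)u\end{bmatrix}.
\]
The nonzero entries of $Z$ and $W$ are known monomials, $Z(0)=0$, and the true value $\theta_\star$ of $\theta$ is unknown.

\begin{definition}
\label{def:iss}
A map $k\colon\real^n\to\real^m$ makes plant $\theta$ \emph{ISS with respect to the measurement error} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for each bounded measurable $e$, all absolutely continuous solutions of $\dot x=\theta\phi(x,k(x+e))$ satisfy $|x(t)|\le\beta(|x(0)|,t)+\gamma(\|e\|_\infty)$.
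\end{definition}

The data $\{x_i,u_i,\dot x_i\}_{i=0}^{T-1}$, possibly from several trajectories, satisfy $\dot x_i=\theta_\star\phi(x_i,u_i)+d_i$ with $|d_i|^2\le\delta$ for a known $\delta>0$.
The models consistent with them form the set
\[
\mathcal I:=\{\theta\colon|\dot x_i-\theta\phi(x_i,u_i)|^2\le\delta,\ i=0,\dots,T-1\}.
\]

\begin{problem}[{\cite[Problem~1]{chen2023}}]
\label{prob}
Find a continuous $k$, a smooth $V$ and $\alpha_1,\dots,\alpha_4\in\mathcal K_\infty$ such that, for all $\theta\in\mathcal I$ and all $x$, $e$,
\begin{equation}
\label{eq:iss}
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|),\qquad
\langle\nabla V(x),\theta\phi(x,k(x+e))\rangle\le-\alpha_3(|x|)+\alpha_4(|e|).
\end{equation}
\end{problem}

A solution makes every plant in $\mathcal I$ ISS \cite{sontag2008}.
An \emph{instance} consists of $Z$, $W$, $\delta>0$ and data such that $\mathcal I\ne\emptyset$ and the matrix $\Psi_0$ with columns $\phi(x_i,u_i)$ has full row rank.
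It is \emph{rational} if $\delta$ and the data are, and \emph{solvable} if Problem~\ref{prob} has a solution.
Since measured numbers are never exact, we single out the instances that are not borderline.

\begin{definition}
An instance has \emph{margin} $r>0$ if changing $\delta$ and each entry of the data by any real amounts of size at most $r$ yields an instance that is solvable exactly when the original one is.
\end{definition}

\section{Main result: the complexity of enforcing ISS from data}
\label{sec:main}

\begin{theorem}[Robust undecidability]
\label{thm:data}
\mbox{}
\begin{itemize}
\item[(a)] The set of solvable rational instances is $\Sigma^1_1$-complete. The reduction produces instances with $n=15$ and $m=4$, together with a rational margin for each.
\item[(b)] Let an algorithm assign to each rational instance a sequence of finite-dimensional feasibility programs with polynomial constraints over $\mathbb Q$, such that feasibility of any of them implies solvability. Then all of them are infeasible for some solvable instance with positive margin.
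\item[(c)] There is a solvable rational instance with positive margin, generated by a rational plant $\theta_\star$, such that no map $k$ making $\theta_\star$ ISS is semialgebraic or is computed by a hyperarithmetical oracle. In particular, no such $k$ is computable.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:data} follows from a result on plants.

\begin{theorem}
\label{thm:plant}
There are a bounded, locally Lipschitz, semialgebraic map $k^\circ\colon\real^{15}\to\real^4$ and an algorithm with the following property.
From a program deciding a tree $\Upsilon$, the algorithm computes $Z$ and $W$ with $n=15$ and $m=4$, such that the entries of $\phi$ are distinct monomials, a rational $\theta_\star$ and a rational $\varrho>0$.
With $\mathcal B:=\{\theta\colon\|\theta-\theta_\star\|\le\varrho\}$:
\begin{itemize}
\item[(i)] For $k=k^\circ$, some smooth $V$ and $\alpha_i\in\mathcal K_\infty$ satisfy \eqref{eq:iss} for $e=0$, all $x$ and all $\theta\in\mathcal B$.
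\item[(ii)] If $\Upsilon$ has a path, some smooth bounded $k$, smooth $V$ and $\alpha_i\in\mathcal K_\infty$ satisfy \eqref{eq:iss} for all $x$, $e$ and all $\theta\in\mathcal B$.
\item[(iii)] If a map $k$, of any regularity, makes the single plant $\theta_\star$ ISS, then $\Upsilon$ has a path, $k$ is not semialgebraic, and every oracle that computes $k$ computes a path of $\Upsilon$.
\end{itemize}
\end{theorem}

We comment on these statements before turning to proofs.
Item (i) locates the difficulty in the measurement error: with exact measurements, one feedback serves for all trees.
Items (ii) and (iii) leave a gap, since either one certificate works on the whole ball $\mathcal B$ or even exact knowledge of its center does not help.
We do not claim (iii) for the other plants in $\mathcal B$, and do not need to, because $\mathcal I$ always contains the true plant.
Item (b) covers convex and bilinear SOS hierarchies alike.
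By (c), the program of \cite{chen2023}, which returns a polynomial $k$, is infeasible at every degree on an open set of solvable instances.

\begin{proofof}{Theorem~\ref{thm:data}}
Given a tree, take the output of Theorem~\ref{thm:plant}.
The entries of $\phi$ are linearly independent, so a search finds rational $(x_i,u_i)$ for which $\Psi_0$ has full row rank.
Set $\dot x_i:=\theta_\star\phi(x_i,u_i)$ and choose a rational $\delta>0$ such that
\begin{equation}
\label{eq:strict}
|\dot x_i-\theta_\star\phi(x_i,u_i)|^2<\delta\quad\text{for all }i,\qquad 2\sqrt{T\delta}<\varrho\,\sigma_{\min}(\Psi_0),
\end{equation}
where $\sigma_{\min}^2$ is the least eigenvalue of $\Psi_0\Psi_0^\top$.
These inequalities are strict, so we can compute $r>0$ such that they survive all perturbations of size $r$.
They imply $\theta_\star\in\mathcal I$ and $\|(\theta-\theta_\star)\Psi_0\|\le2\sqrt{T\delta}$ for $\theta\in\mathcal I$, hence $\mathcal I\subseteq\mathcal B$.
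By (ii) and (iii), every instance satisfying \eqref{eq:strict} is solvable if and only if the tree has a path.
Fact~\ref{fact:kleene} now gives the hardness in (a) and, with (iii), gives (c).

For membership in $\Sigma^1_1$, encode $k$, the $\alpha_i$, $V$ and all partial derivatives of $V$ in one sequence of integers, through approximate values at rational points and moduli of continuity on balls.
Validity of such a code is an arithmetical condition.
So is \eqref{eq:iss}, which need only be checked at rational $x$, $e$ and at the points of $\mathcal I$ with algebraic entries; these are dense in $\mathcal I$ and can be enumerated.

Finally, each program in (b) is decidable by Tarski's theorem.
If (b) failed, the reduction would make every $\Sigma^1_1$ set semidecidable.
\end{proofof}

The rest of the paper proves Theorem~\ref{thm:plant}.
We fix the marked tile set $\mathcal T$ given by Lemma~\ref{lem:tree}.

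\section{Construction of the plant}
\label{sec:plant}

\subsection{Layers and tests}

We first express the tiling rules as sign conditions along lines in $\real^3$.
Write points as $Y=(z,\zeta)\in\real^2\times\real$, call $\zeta$ the height, and say that a line with direction $(g,1)$ has \emph{slope} $g\in\real^2$.
The maps
\[
\pi_1(Y):=z,\qquad\pi_2(Y):=z-\zeta\be_1-10\be_2
\]
are constant along lines of slope $0$ and $\be_1$, respectively.

For each index $i=(\iota,a,o)$, with \emph{type} $\iota\in\{1,2\}$, tile $a\in\mathcal T$ and offset $o\in10^{-3}\Z^2\cap[-\frac12,\frac12]^2$, choose a closed rational interval $\Theta_i$ of positive length at most $10^{-5}$.
Take these intervals pairwise disjoint, in $[1,2]$ for type 1 and in $[3,4]$ for type 2.
Add one index $*$ with $\Theta_*:=[5,6]$.
The sets $\Lambda_i:=\real^2\times\Theta_i$ are the \emph{layers}.
A positive value of a function at $Y\in\Lambda_{(\iota,a,o)}$ will be read as the claim that tile $a$ sits at $\pi_\iota(Y)+o$.

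Let $\mathcal A(a,\tilde a)$ be $\Z^2$ with the following points removed: $0$ if $a\ne\tilde a$; $\be_l$ if $(a,\tilde a)\notin\mathcal R_l$; and $-\be_l$ if $(\tilde a,a)\notin\mathcal R_l$.
For $i=(1,a,o)$ and $\ti=(2,\tilde a,\tilde o)$, define the compact set of forbidden displacements
\[
\mathcal F_{i\ti}:=\{\Delta\in\real^2\colon|\Delta|_\infty\le4,\ \dist_\infty(\Delta+\tilde o-o,\mathcal A(a,\tilde a))\ge0.01\}.
\]
If $Y$ and $\tilde Y$ lie on a line of slope $g$ at heights $\zeta$ and $\tilde\zeta$, then
\[
\pi_2(\tilde Y)-\pi_1(Y)=P_g(\zeta,\tilde\zeta):=(\tilde\zeta-\zeta)g-\tilde\zeta\be_1-10\be_2 .
\]
The affine map $P_g$ is invertible when the second entry of $g$ is nonzero.

Given $\Delta\in\mathcal F_{i\ti}$, solve $P_g(\zeta,\tilde\zeta)=\Delta$ for $g$ at the midpoints of $\Theta_i$ and $\Theta_{\ti}$.
The solution lies in $[-8,8]\times[2,14]$.
Hence $\Delta$ is interior to the parallelogram $P_g(\Theta_i\times\Theta_{\ti})$ for a nearby rational $g$, and this parallelogram has diameter below $10^{-3}$.
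By compactness there is a finite set $\mathcal G_{i\ti}$ of rational slopes whose open parallelograms cover $\mathcal F_{i\ti}$ and satisfy
\begin{equation}
\label{eq:away}
\dist_\infty\big(P_g(\Theta_i\times\Theta_{\ti})+\tilde o-o,\ \mathcal A(a,\tilde a)\big)\ge0.009 .
\end{equation}
Again by compactness, there is a rational $\kappa\in(0,10^{-4}]$ such that distinct layers are at least $10\kappa$ apart and, for all $i$, $\ti$:
\begin{itemize}
\item[(G)] every point within $\kappa$ of $\mathcal F_{i\ti}$ equals $P_g(\zeta,\tilde\zeta)$ for some $g\in\mathcal G_{i\ti}$ and $\zeta$, $\tilde\zeta$ with $\zeta\pm\kappa\in\Theta_i$ and $\tilde\zeta\pm\kappa\in\Theta_{\ti}$.
\end{itemize}
These requirements are decidable by Tarski's theorem, so the slopes and $\kappa$ can be found by search.

A \emph{test} $j$ consists of a slope $g_j$, a sign $s_j$ and $Q_j\ge2$ layers $\Lambda_{jq}=\real^2\times\Theta_{jq}$, $q=1,\dots,Q_j$, ordered by height.
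It will require that on each line of slope $g_j$, a function has sign $s_j$ throughout at least one of these layers.
We number the tests $j=2,\dots,J$, the first two being those in (T1):
\begin{itemize}
\item[(T1)] sign $+1$, slope $0$, all layers of type 1; and sign $+1$, slope $\be_1$, all layers of type 2;
\item[(T2)] sign $-1$, slope $g$, layers $\Lambda_i$ and $\Lambda_{\ti}$, for all $i$, $\ti$ and $g\in\mathcal G_{i\ti}$;
\item[(T3)] sign $-1$, slope $0$, layers $\Lambda_{(1,a,o)}$ and $\Lambda_*$, for all $o$ and all unmarked $a$.
\end{itemize}

\begin{lemma}
\label{lem:chi}
For each tiling $\mathsf t$ of $\Z^2$ there is a smooth $\chi\colon\real^3\to[-1,1]$, zero for $\zeta\le\frac12$, such that:
(a)~for each test $j$ and line $\mathcal L$ of slope $g_j$, there is $q$ with $\chi=s_j$ within distance $\kappa$ of $\mathcal L\cap\Lambda_{jq}$;
(b)~$\chi=1$ within distance $\kappa$ of $\Omega_*:=\{Y\in\Lambda_*\colon z_1\text{ is the index of a marked column}\}$.
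\end{lemma}
\begin{proof}
For $i=(\iota,a,o)$, let $\Omega_i$ consist of the $Y\in\Lambda_i$ with $|\pi_\iota(Y)+o-\bn|_\infty\le10^{-3}$ for some $\bn$ such that $\mathsf t(\bn)=a$.
Let $\Omega$ be the union of these sets and $\Omega_*$.
Choose $\chi$ equal to $1$ where $\dist(Y,\Omega)\le\kappa$, to $-1$ where $\dist(Y,\Omega)\ge2\kappa$ and $\zeta\ge\frac34$, and to $0$ where $\zeta\le\frac12$.
Then (b) holds.

In (T1), $\pi_\iota$ is constant on $\mathcal L$.
Take a nearest $\bn\in\Z^2$, $a=\mathsf t(\bn)$ and an offset $o$ nearest to $\bn-\pi_\iota$.
Then $\mathcal L\cap\Lambda_{(\iota,a,o)}\subset\Omega$, which gives (a).

If (a) fails in (T2) or (T3), then in each of the two layers $\mathcal L$ has a point within $3\kappa$ of the part of $\Omega$ in that layer.
In (T2), these points make $\pi_2(\tilde Y)-\pi_1(Y)+\tilde o-o$ lie within $0.002+12\kappa<0.009$ of some $\tilde\bn-\bn\in\mathcal A(a,\tilde a)$, against \eqref{eq:away}.
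In (T3), they place the unmarked tile $a$ at horizontal distance less than $1$ from a marked column, which is impossible.
\end{proof}

\subsection{A slowly growing length scale}

Let $M:=100J$ and let $L$ be a common denominator of all slopes.
We use a large odd integer $N\ge M$ and $\eps:=1/N$.
The symbol $C$ and the constants in $O(\cdot)$ stand for numbers computable from the tests and $\kappa$, independent of $N$.
We take $N$ so large that the finitely many conditions of the form $C\eps<1$ needed below hold.
None of them involves a tiling or a controller, so $N$ is computable.

For $X=(p,c)\in\real^2\times\real$, set
\[
\ell(p):=(N^N+|p|^2)^{1/N}\ge1/\eps,\qquad(z,\zeta)=\Phi(X):=X/\ell(p).
\]
The map $\Phi$ is a smooth semialgebraic homeomorphism of $\real^3$.
Tiles will have size $\ell$, which eventually exceeds any fixed measurement error.
From $|\nabla\ell|\le2\eps$ and $|p||\nabla\ell|\le2\eps\ell$ we get
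\begin{equation}
\label{eq:dphi}
\|\ell(p)\,\partial\Phi/\partial X-I\|\le2\eps(1+|\zeta|).
\end{equation}
Let $\Phi(X^*)$ have height in $[-15,15]$, let $\ell^*:=\ell(p^*)$ and $|X-X^*|\le C\ell^*$.
Integrating along the segment from $X^*$ to $X$ gives
\begin{equation}
\label{eq:flat}
\ell(p)=\ell^*(1+O(\eps)),\qquad\Phi(X)=\Phi(X^*)+(X-X^*)/\ell^*+O(\eps).
\end{equation}

\subsection{Ideal dynamics}

The state is $x=(X,h)\in\real^{15}$ with $h=(\omega,\nu,\eta)\in\mathbb C\times\mathbb C^3\times\real^4$.
Split $\eta=(\eta_0,\bar\eta)$ and $u=(u_0,\bar u)$ in $\real\times\real^3$.
A prime denotes the derivative in a rescaled time $\tau$.
The ideal dynamics $x'=F(x,u)$ are
\begin{equation}
\label{eq:ideal}
X'=v,\qquad\omega'=\lambda\omega,\qquad\nu_l'=(\mu_l+\mathrm i v_l)\nu_l\ \ (l=1,2,3),\qquad\eta'=-\eta+\Gamma u,
\end{equation}
where $\Gamma:=1-|\eta|^2/M^2$, and $v,\mu\in\real^3$ and $\lambda\in\mathbb C$ are the functions of $(\zeta,h)$ defined next.

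Let $b(s):=\min\{1,\max\{0,2-|s|\}\}$, $w:=|\omega|$ and $b_j:=b(5(w-j))$ for $j=1,\dots,J$.
For a test $j$, let $\psi_j:=Q_j\arg\omega/(2\pi)\in\real/Q_j\Z$, write $|\psi_j-q|$ for the distance on this circle, and set
\begin{align*}
G_{jq}&:=b\big(\dist(\zeta,\Theta_{jq})/\eps\big)\,b\big(3\max\{s_j\eta_0,0\}\big),\qquad\sigma_j:=1-2b(5|\psi_j-1|),\\
\vartheta_{jl}&:=\min\{1,2|\nu_l|,2|\nu_3|\}\sin(L\arg\nu_l-Lg_{jl}\arg\nu_3)\quad(l=1,2),\\
v^j&:=\sigma_j\,(g_j,1)-\eps(\vartheta_{j1},\vartheta_{j2},0).
\end{align*}
With $v^1:=(1,1,b(\zeta/15)(\frac{11}2-\zeta))$, define
\begin{align*}
v&:=\Big(1-\sum_{j\ge1}b_j\Big)\bar\eta+\sum_{j\ge1}b_jv^j,\qquad\mu_l:=-1+(2-|\nu_l|^2)\sum_{j\ge1}b_j,\\
\operatorname{Re}\lambda&:=-1+2b(\zeta/7)\Big[b(10(w-1))\,b(3\max\{\eta_0,0\})+\sum_{j\ge2}b(10(w-j))\Big],\\
\operatorname{Im}\lambda&:=\sum_{j\ge2}\frac{2\pi b_j}{Q_j}\Big[1-2\sum_{q=1}^{Q_j}b(10|\psi_j-q|)(1-G_{jq})\Big].
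\end{align*}

These functions are continuous and have the following meaning.
For $w\le\frac35$ we have $v=\bar\eta$ and $\lambda=\mu_l=-1$, so $\bar u$ steers $X$.
Call $\{|w-j|\le\frac15\}$ \emph{band} $j$; there $v=v^j$.
Outside the interiors of the bands, $w'=-w$.
In band 1, $p$ runs off to infinity unless a positive $\eta_0$ lets $w$ drop.

In band $j\ge2$, $X$ moves along a line of slope $g_j$.
Call $\{|\psi_j-q|\le\frac15\}$ \emph{gate} $q$.
In gate 1 we have $\sigma_j=-1$, and in the other gates $\sigma_j=1$.
Moreover
\begin{equation}
\label{eq:gate}
\psi_j'=\begin{cases}
1&\text{outside the interiors of the gates, and in gate $q$ if }G_{jq}=1,\\
-1&\text{near }\psi_j=q\text{ if }G_{jq}=0.
\end{cases}
\end{equation}
So $X$ shuttles along the line for as long as it finds the wrong sign in each layer of the test.

The factor $\Gamma$ keeps $|\eta|\le M$ under arbitrarily large inputs.
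The phases of $\nu$ record $X$ modulo $2\pi$.
Through $\vartheta$, they will hold $X$ near the line in spite of the approximation error introduced next.

\subsection{Polynomial dynamics}

The function $\Xi:=(v-\bar\eta,\lambda+1,\mu_1+1,\mu_2+1,\mu_3+1)$ vanishes for $w\le\frac35$ and is independent of $\zeta$ for $|\zeta|\ge30$.
So $\Xi/w^2$ is a computable continuous function on the compact set $(\real\cup\{\infty\})\times\{|h|\le4M\}$.
The entries of $h$ and the functions
\[
\frac1{1+\zeta^{2N}}=\frac{\ell^{2N}}{c^{2N}+\ell^{2N}},\qquad\frac{\zeta^N}{1+\zeta^{2N}}=\frac{c^N\ell^N}{c^{2N}+\ell^{2N}}
\]
separate the points of this set, since $N$ is odd.
By the Stone--Weierstrass theorem, a search finds a polynomial $\Pi$ in them, with rational coefficients, that approximates $\Xi/w^2$ to any chosen accuracy.

Let $F_\star$ be obtained from \eqref{eq:ideal} by replacing $\Xi$ with $w^2\Pi$ and adding $-(|h|/3M)^{2K}h$ to $h'$.
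We choose first the accuracy and then the integer $K$ so that, with $C_0:=4(4M)^{2K}$,
\begin{align}
|F_\star(x,u)-F(x,u)|&\le\eps^2\min\{1,|x|\}&&\text{if }|h|\le2M,\label{eq:approx}\\
h^\top(F_\star)_h(x,u)&\le-|h|^{2K+2}/C_0&&\text{if }|h|\ge M,\ |u|\le2.\label{eq:diss}
\end{align}
This is possible for \eqref{eq:approx} because both modifications are arbitrarily small multiples of $|h|$ on $|h|\le2M$.
For \eqref{eq:diss}, on $M\le|h|\le4M$ the ideal dynamics give
\[
h^\top h'\le-|h|^2+30|h|+2(J+1)^2+3\le-|h|^2/2,
\]
and the approximation preserves the bound $-|h|^2/4$.
On $|h|\ge4M$ the remaining terms grow polynomially in $|h|$, uniformly in $X$, so half of the added term dominates them for large $K$.

Two properties hold \emph{exactly} along $x'=F_\star(x,u)$, for every locally bounded input:
\begin{itemize}
\item[(E1)] $(\arg\nu_l)'=X_l'$ whenever $\nu_l\ne0$.
\item[(E2)] The set $|\eta|\le M$ is forward invariant. In it, if $s=\pm1$, $su_0\le0$ and $s\eta_0\ge0$, then $(s\eta_0)'\le-s\eta_0$.
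\end{itemize}

Let $D:=(c^{2N}+\ell^{2N})^K\ge1$, and recall that $\ell^N$ is a polynomial.
Taking also $K\ge\deg\Pi+1$, the plant
\[
\dot x=D\,F_\star(x,u)=:\theta_\star\phi(x,u)
\]
is polynomial and input-affine with rational coefficients.
Here $Z$ lists all nonconstant monomials with $\frac12\deg_p+\frac1N\deg_c\le2K$ and $\deg_h\le2K+1$, and $W:=\left[\begin{smallmatrix}1\\Z\end{smallmatrix}\right]\otimes I_4$.
The rescaled time is $d\tau=D\,dt$.

Each entry of $\phi/D$ is bounded in modulus by $(1+|h|)^{2K+1}(\min\{1,|x|\}+|u|)$.
Hence we can compute $\varrho>0$ such that, for $\theta\in\mathcal B$ and $|u|\le2$, the field $F_\theta:=\theta\phi/D$ satisfies
\begin{align}
|F_\theta(x,u)-F(x,u)|&\le\eps(\min\{1,|x|\}+|u|)&&\text{if }|h|\le M,\label{eq:pert}\\
h^\top(F_\theta)_h(x,u)&\le-|h|^{2K+2}/(2C_0)&&\text{if }|h|\ge M.\label{eq:pertdiss}
\end{align}
This completes the algorithm of Theorem~\ref{thm:plant}.

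\section{From a tiling to a controller}
\label{sec:yes}

Let $S(X):=X/\sqrt{1+|X|^2}$.
Let $k_0^\circ(w)$ be $0$ on $[0,\frac35]$, $1$ on $[\frac45,\frac{16}5]$, $-1$ on $[\frac{19}5,\infty)$, and affine in between.
With $s_1:=1$, it equals $s_j$ in band $j$.
Define
\[
k^\circ(x):=(k_0^\circ(w),-S(X)),\qquad k^\chi(x):=(\chi(\Phi(X)),-S(X)),\qquad\rho(s):=\eps\min\{s,s^{1/N}\},
\]
where $\chi$ comes from Lemma~\ref{lem:chi} applied to a recurrent tiling, if one exists.

\begin{lemma}
\label{lem:yes}
Let $u=k^\circ(x)$, or let $u=k^\chi(x+e)$ with $e$ measurable and $|e|\le\rho(|x|)$.
Let $\theta(\cdot)$ be measurable with values in $\mathcal B$.
Then the origin is stable, uniformly in these signals, and all solutions are complete and converge to it.
\end{lemma}
\begin{proof}
\emph{Step 1: transient.}
We have $|u|\le2$.
By \eqref{eq:pertdiss}, $h$ is bounded, hence so is $X'$, and solutions exist for all $\tau\ge0$.
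They enter $\{|h|\le M\}$ and stay there.
In this set $x'=F(x,u)+O(\eps)$ and $\Gamma\in[0,1]$, so they also enter and stay in $\{|\eta|\le3\}$, where $\Gamma\ge0.999$.
From then on, $u_0=s\in\{\pm1\}$ gives $(s\eta_0)'\ge-s\eta_0+0.9$, and therefore
\begin{equation}
\label{eq:hold}
u_0=s\text{ on }[\tau-5,\tau]\quad\Longrightarrow\quad s\eta_0(\tau)>\tfrac23 .
\end{equation}
Also, $w'\le-\frac14$ whenever $w\ge\frac12$ and $\operatorname{Re}\lambda=-1$.
So either the solution reaches the forward invariant set $\mathcal D:=\{|h|\le M,\ |\eta|\le3,\ w\le\frac35\}$, or it eventually stays in one band $j$.

Suppose the latter.
Since a band has width $\frac25$, we cannot have $\operatorname{Re}\lambda=-1$ throughout an interval of length $2$.
In particular $|\zeta|<14$ somewhere in each such interval, so eventually $|\zeta|\le15$ by \eqref{eq:flat}.
Then $|x|\le\ell^{N/2}+15\ell+M\le\ell^N$ and $|e|\le\eps\ell$.
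By \eqref{eq:flat}, writing $e_X$ for the $X$-part of $e$,
\begin{equation}
\label{eq:near}
\Phi\big((X+e_X)(\tilde\tau)\big)=\Phi(X(\tau))+O(\eps)\qquad\text{for }|\tilde\tau-\tau|\le7 .
\end{equation}

\emph{Step 2: the band is not band 1.}
By \eqref{eq:hold}, it suffices to find an interval of length $7$ on which $u_0=1$, because then $\operatorname{Re}\lambda=-1$ during its last two time units.
For $k^\circ$ any interval will do.
For $k^\chi$, \eqref{eq:dphi} gives $\ell z'=(1,1)+O(\eps)$ and $\ell\zeta'=\frac{11}2-\zeta+O(\eps)$.
Since $\ell$ grows at most linearly in $\tau$, the integral of $1/\ell$ diverges.
Hence eventually $\zeta\in\Theta_*$, and $z_1\to\infty$.
By recurrence, $\Phi(X)$ meets $\Omega_*$ at arbitrarily late times.
Now use \eqref{eq:near} and Lemma~\ref{lem:chi}(b).

\emph{Step 3: the band is not a band $j\ge2$.}
Fix a late time $\tau^*$, let $X^*:=X(\tau^*)$, and consider the following $5+32(Q_j+2)\ell^*$ time units.
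There $X'=\sigma_j(g_j,1)+O(\eps)$.
By \eqref{eq:flat}, $\Phi(X)$ stays within $O(\eps)$ of the line $\mathcal L$ of slope $g_j$ through $\Phi(X^*)$.
Also $\ell^*\zeta'=\sigma_j+O(\eps)$.

Within a gate $\sigma_j=\pm1$ is constant, and $|\zeta|\le15$, so a visit to a gate lasts at most $31\ell^*$.
By \eqref{eq:gate}, gates are entered and left only in the forward direction, and the arc between two gates takes less than one time unit.
Thus, for every $q$, the phase $\psi_j$ enters gate $q$ after $\tau^*+5$ and then reaches the value $q$ for a first time $\tau_q$ in our interval.
At that time $G_{jq}>0$, since otherwise $\psi_j'<0$ near $\tau_q$.
Consequently $s_j\eta_0(\tau_q)<\frac23$, and $\Phi(X(\tau_q))$ is within $O(\eps)$ of $\mathcal L\cap\Lambda_{jq}$.

For $k^\chi$, take the $q$ given by Lemma~\ref{lem:chi}(a).
Then \eqref{eq:near} yields $u_0=s_j$ on $[\tau_q-5,\tau_q]$.
For $k^\circ$ this holds for any $q$.
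Either way, \eqref{eq:hold} is contradicted.

\emph{Step 4: convergence in $\mathcal D$.}
Write $S=S(X)$ and $r^2:=|S|^2+|h|^2$, so that $\min\{1,|x|\}\le2r$.
In $\mathcal D$ we have $\bar u=-S+O(\eps r)$, because $|e|\le\eps|x|$, $|h|\le M$ and $\|\partial S/\partial X\|\le\min\{1,1/|X|\}$.
Moreover $u_0^2\le2|S|^2$.
Indeed $u_0=0$ for $k^\circ$, while for $k^\chi$, $u_0\ne0$ requires $|X+e_X|\ge N/2$ and hence $|X|\ge1$.

The function
\[
U:=2\big(\sqrt{1+|X|^2}-1\big)+|\bar\eta|^2+\tfrac12\bar\eta^\top S+\tfrac1{20}\eta_0^2+w^2+|\nu|^2
\]
is positive definite and proper, as its first term is at least $|S|^2$, and $|\nabla U|=O(r)$.
By \eqref{eq:ideal} and \eqref{eq:pert},
\begin{align*}
U'&\le-\tfrac32|\bar\eta|^2+\tfrac12|\bar\eta||S|-\tfrac\Gamma2|S|^2+\tfrac1{20}(u_0^2-\eta_0^2)-2w^2-2|\nu|^2+O(\eps r^2)\\
&\le-r^2/20+O(\eps r^2)\le-r^2/40 .
\end{align*}
As $\mathcal D$ is a neighborhood of the origin, this proves uniform stability and convergence.
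Solutions are bounded, so $D$ is bounded along them and they are complete in the time $t$ as well.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:plant}(i)--(ii)}
Item (i) follows from Lemma~\ref{lem:yes} and Fact~\ref{fact:converse}, with disturbance $\theta$.
For (ii), Lemma~\ref{lem:tree} provides a recurrent tiling.
Let $k=k^\chi$ and apply Fact~\ref{fact:converse} to $\dot x=\theta\phi(x,k(x+\rho(|x|)d))$ with $\theta\in\mathcal B$ and $|d|\le1$.
We obtain $V$, $\alpha_1$, $\alpha_2$, $\alpha_3$ for which \eqref{eq:iss} holds, even without $\alpha_4$, when $|e|\le\rho(|x|)$.
The remaining case is covered by the class $\mathcal K_\infty$ function
\[
\alpha_4(s):=s+\max\big\{\langle\nabla V(x),\theta\phi(x,k(x+e))\rangle+\alpha_3(|x|)\colon\rho(|x|)\le s,\ |e|\le s,\ \theta\in\mathcal B\big\}.
\]
\end{proofof}

\section{From a controller to a tiling}
\label{sec:no}

Throughout this section, $k=(k_0,\bar k)$ is any map that makes $\theta_\star$ ISS, and $\hat k(X):=k_0(X,0)$.
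We construct solutions by presenting to the controller, on each interval between consecutive integer values of $\tau$, a constant measurement $(\hat X,0)$.
The input is then piecewise constant, and the resulting $x$ solves the closed loop with $e:=(\hat X,0)-x$.
No regularity of $k$ is needed.

\subsection{The controller must pass the tests}

\begin{lemma}
\label{lem:pass}
There is $R$ with the following property.
Let $j$ be a test and let $X^q=(p^q,c^q)$, $q=1,\dots,Q_j$, lie on a line of slope $g_j$, with $\Phi(X^q)\in\Lambda_{jq}$ and $|p^1|\ge R$.
Then $s_j\hat k(X^q)>0$ for some $q$.
\end{lemma}
\begin{proof}
Suppose $s_j\hat k(X^q)\le0$ for all $q$.
Let $\zeta^q$ be the height of $\Phi(X^q)$, $\ell^*:=\ell(p^1)$ and $H:=2\log(3M)+10$.
Take $R$ so large that $H/\ell^*\le\eps$.
Start from $X=X^1$, $w=j$, $\psi_j=\frac65$, $\nu=(1,1,1)$ and $\eta=0$.
At integer times, set $\hat X:=X^q$ if $|\zeta-\zeta^q|\le H/\ell^*$ for some $q$, and $\hat X:=X$ otherwise.
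We argue on the maximal interval on which the solution exists and $0<\zeta<7$.

\emph{The state stays near the line.}
By (E2), $|\eta|\le M$.
By \eqref{eq:approx}, the constraints $j\le w\le j+\frac15$ and $\frac12\le|\nu_l|\le2$ persist, because the ideal field points strictly inward at their boundaries.
So $|h|<2M$ and \eqref{eq:approx} remains applicable.
For $l=1,2$, let $\xi_l:=p_l-p^1_l-g_{jl}(c-c^1)$.
By (E1), $\vartheta_{jl}=\sin(L\xi_l)$, and hence
\[
\xi_l'=-\eps\sin(L\xi_l)+O(\eps^2),\qquad\xi_l(0)=0 .
\]
Thus $|\xi_l|\le\pi/(2L)$, and $|X-X^q|\le C(1+|c-c^q|)$ for all $q$.
On the other hand, $|c-c^q|\le\ell(p^q)|\zeta-\zeta^q|+14\eps|X-X^q|$.
Combining the two bounds,
\begin{equation}
\label{eq:close}
|X-X^q|\le C\big(1+\ell(p^q)|\zeta-\zeta^q|\big).
\end{equation}
For $q=1$ this gives $|X-X^1|\le C\ell^*$, and the same computation applies to each $X^q$ in place of $X$.
So \eqref{eq:flat} holds at all these points, and $\ell^*\zeta'=\sigma_j+O(\eps)$.
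By \eqref{eq:close} and the bounds on $h$ and $X'$, we have $|e|\le E$ for a constant $E$ that does not depend on the points $X^q$.

\emph{The state shuttles forever.}
Call a time a \emph{departure} from gate $q$ if $\psi_j=q+\frac15$ and $\dist(\zeta,\Theta_{jq})\le2\eps$.
Time $0$ is a departure from gate 1.
We show that a departure from one gate is followed by a departure from the cyclically next gate $q$.

By \eqref{eq:gate}, $\psi_j$ enters gate $q$ after a time between $\frac12$ and $1$, during which $\zeta$ changes by at most $\eps$.
It can leave this gate only at $q+\frac15$.
Until then $\zeta$ moves monotonically, downward if $q=1$ and upward otherwise, at a speed between $1/(2\ell^*)$ and $2/\ell^*$.
Since the layers are ordered and $10\kappa$ apart, this motion is toward $\zeta^q$ and starts more than $H/\ell^*$ away from it.

Suppose the gate has not been left by the time $\tau_1$ at which $|\zeta-\zeta^q|=H/\ell^*$.
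Reaching $\zeta^q$ would take at least $H/2=\log(3M)+5$ more time units.
From $\tau_1+1$ on, the controller sees $X^q$, so $s_ju_0\le0$.
By (E2), $s_j\eta_0\le\frac13$ from $\tau_1+1+\log(3M)$ on.
Then $G_{jq}=1$, and the gate is left within one more time unit.
So in all cases the gate is left before $\zeta$ reaches $\zeta^q$.

When $\psi_j$ first reached $q$ we had $G_{jq}>0$ by \eqref{eq:gate}, so $\zeta$ was within $2\eps$ of $\Theta_{jq}$.
On leaving, $\zeta$ lies between that value and $\zeta^q\in\Theta_{jq}$.
This is a departure from gate $q$.

By induction, $\zeta$ stays in $[\frac12,\frac{13}2]$.
The solution is therefore bounded and complete, with $|x|\ge c\ge\ell^*/4$ and $|e|\le E$ at all times.
ISS gives $\ell^*/4\le\gamma(E)$, which is false for large $R$.
\end{proof}

\begin{lemma}
\label{lem:escape}
For every $z^0\in\real^2$ there are points $z^1,\dots,z^r$, $r\ge1$, with all increments $z^{l+1}-z^l$ in $[1.9,4.1]^2$, and a point $X$ with $\Phi(X)\in\{z^r\}\times\Theta_*$ and $\hat k(X)>0$.
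\end{lemma}
\begin{proof}
Start from $\Phi(X)=(z^0+(3,3),\frac{11}2)$, $\omega=1$, $\nu=0$ and $\eta=0$, and set $\hat X:=X$ at integer times.
As long as $\hat k(\hat X)\le0$, (E2) gives $\eta_0\le0$ and $|\eta|\le M$.
Also $\nu=0$, and by \eqref{eq:dphi} and \eqref{eq:approx} the constraints $1\le w\le\frac65$ and $\zeta\in\Theta_*$ persist.
Meanwhile $e$ is bounded and $p'=(1,1)+O(\eps^2)$.
ISS excludes unbounded solutions, so $\hat k(X)>0$ at some integer time.

Up to that time $\ell z'=(1,1)+O(\eps)$.
Preceded by the segment from $z^0$, the curve traced by $z$ is thus a graph over $z_1$, with derivative $1+O(\eps)$ and horizontal extent at least $3$.
Cut it into pieces of equal horizontal extent in $[2,4]$.
\end{proof}

\subsection{Reading off the tiling}

For $z\in\real^2$, let $\mathcal L_1(z)$ be the line of slope $0$ through $\Phi^{-1}(z,0)$, and let $\mathcal L_2(z)$ be the line of slope $\be_1$ through $\Phi^{-1}(z+10\be_2,0)$.
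By \eqref{eq:dphi}, each meets each $\Phi^{-1}(\Lambda_i)$ in a compact segment.
Call $(a,z+o)$ a \emph{report of type $\iota$ at $z$} if $\hat k>0$ on the whole segment $\mathcal L_\iota(z)\cap\Phi^{-1}(\Lambda_{(\iota,a,o)})$.

\begin{lemma}
\label{lem:reports}
At all points $z$ outside some disc there are reports of both types.
If $(a,\bm)$ and $(\tilde a,\tilde\bm)$ are reports of type 1 at such points and $\bn\in\{0,\pm\be_1,\pm\be_2\}$, then
\begin{equation}
\label{eq:rigid}
|\tilde\bm-\bm-\bn|_\infty\le0.9\quad\Longrightarrow\quad|\tilde\bm-\bm-\bn|_\infty\le0.02\ \text{ and }\ \bn\in\mathcal A(a,\tilde a).
\end{equation}
\end{lemma}
\begin{proof}
If there were no report of type $\iota$ at a distant $z$, we could pick a point with $\hat k\le0$ in each segment, against Lemma~\ref{lem:pass} for (T1).

Next, let $(a,z+o)$ and $(\tilde a,\tilde z+\tilde o)$ be reports of types 1 and 2 at distant points with $|\tilde z-z|_\infty\le4$, and let $i$, $\ti$ be their layer indices.
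We claim that
\begin{equation}
\label{eq:cross}
\dist_\infty\big((\tilde z+\tilde o)-(z+o),\ \mathcal A(a,\tilde a)\big)<0.01 .
\end{equation}
Otherwise $\tilde z-z\in\mathcal F_{i\ti}$.
Let $(p,0):=\Phi^{-1}(z,0)$, $(\tilde p,0):=\Phi^{-1}(\tilde z+10\be_2,0)$ and $\ell^*:=\ell(p)$.
By \eqref{eq:flat}, the preimage of the ball of radius $20$ about $(z,0)$ misses the sphere of radius $30\ell^*$ about $(p,0)$.
This preimage is connected, so $|\tilde p-p|\le30\ell^*$.
Applying \eqref{eq:flat} again,
\[
(\tilde p-p)/\ell^*-10\be_2=\tilde z-z+O(\eps).
\]
By (G), the left side equals $P_g(\zeta,\tilde\zeta)$ with $g\in\mathcal G_{i\ti}$.
Hence the points
\[
(p,\ell^*\zeta)\in\mathcal L_1(z),\qquad(\tilde p+\ell^*\tilde\zeta\be_1,\ell^*\tilde\zeta)\in\mathcal L_2(\tilde z)
\]
lie exactly on a line of slope $g$.
Their images under $\Phi$ have heights $\zeta\in\Theta_i$ and $\tilde\zeta+O(\eps)\in\Theta_{\ti}$, so $\hat k>0$ at both.
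This contradicts Lemma~\ref{lem:pass} for (T2) and proves \eqref{eq:cross}.

Now take two reports of type 1 as in \eqref{eq:rigid}, and a report $(\hat a,\hat\bm)$ of type 2 at the point $\tilde\bm$.
Since $|\hat\bm-\tilde\bm|_\infty\le\frac12$, \eqref{eq:cross} forces $|\hat\bm-\tilde\bm|_\infty<0.01$ and $\hat a=\tilde a$.
Applying \eqref{eq:cross} to $(a,\bm)$ and $(\hat a,\hat\bm)$ shows that $\tilde\bm-\bm$ is within $0.02$ of a point of $\mathcal A(a,\tilde a)\subseteq\Z^2$.
That point can only be $\bn$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:plant}(iii)}
All reports below are of type 1, and distances are in $|\cdot|_\infty$.

\emph{A tiling.}
We choose a report $(\mathsf t(\bn),\bm_\bn)$ for each $\bn\in\Z\times\N$.
For $\bn=0$, take one at $(0,R_0)$ with $R_0$ a large integer.
Moving outward along the row $n_2=0$, take for $\bn\pm\be_1$ a report at $\bm_\bn\pm\be_1$.
Then, moving up each column, take for $\bn+\be_2$ a report at $\bm_\bn+\be_2$.
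By \eqref{eq:rigid}, each step changes $\bm$ by the corresponding unit vector up to $0.02$, and respects the tiling rules.
In particular $|\bm_\bn-\bm_0-\bn|_\infty\le0.02(|n_1|+n_2)$, so all points used stay outside the disc of Lemma~\ref{lem:reports}.

It remains to check horizontal neighbors above the first row.
If $\bm_{\bn+\be_1}-\bm_\bn$ is within $0.02$ of $\be_1$, the same difference one row higher is within $0.06$ of $\be_1$.
By \eqref{eq:rigid} it is within $0.02$, and the two tiles match.
By induction, $\mathsf t$ is a tiling of $\Z\times\N$.

\emph{The tiling is recurrent.}
Take $n_1$ large and apply Lemma~\ref{lem:escape} with $z^0=\bm^0:=\bm_{(n_1,0)}$.
Choose a report $(a^l,\bm^l)$ at $z^l$ for $l=1,\dots,r$, so that $\bm^{l+1}-\bm^l\in[0.9,5.1]^2$.
Suppose that $\bm^l$ is within $0.02$ of $\bm_\bn$, and let $\tilde\bn\in\{1,\dots,5\}^2$ be nearest to $\bm^{l+1}-\bm^l$.
Then $\bm^{l+1}$ is within $0.02+0.5+0.2$ of $\bm_{\bn+\tilde\bn}$.
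By \eqref{eq:rigid} it is within $0.02$, and $a^{l+1}=\mathsf t(\bn+\tilde\bn)$.
By induction, $a^r$ occurs in $\mathsf t$ to the right of column $n_1$.

The point $X$ of Lemma~\ref{lem:escape} lies on $\mathcal L_1(z^r)$, with $\Phi(X)\in\Lambda_*$ and $\hat k(X)>0$.
So Lemma~\ref{lem:pass} for (T3) forces $a^r$ to be marked.
As $n_1$ was arbitrarily large, $\mathsf t$ is recurrent, and $\Upsilon$ has a path by Lemma~\ref{lem:tree}.

\emph{Computability.}
The construction of $\mathsf t$ uses reports only at rational points, whose segments have computable endpoints.
An oracle that computes $k$ computes the minimum of $\hat k$ on each such segment.
It therefore finds a report by approximating these finitely many minima until one is seen to be positive.
Given the fixed integer $R_0$, it thus computes a tiling $\mathsf t$ as above and, by Lemma~\ref{lem:tree}, a path.

\emph{The map $k$ is not semialgebraic.}
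If it were, then for each $(a,o)$ the set of $s\in\real$ for which $(a,s\be_1+o)$ is a report at $s\be_1$ would be semialgebraic.
These finitely many sets cover a half-line, so one of them contains a half-line.
The reports at $s\be_1$ and $(s+\frac12)\be_1$ would then violate \eqref{eq:rigid} with $\bn=0$.
\end{proofof}

\section{Conclusion}

With the monomials as part of the input, deciding whether noisy data admit a static feedback and a common ISS Lyapunov function with respect to measurement errors is $\Sigma^1_1$-complete, in fixed dimension and with a known margin.
A solution can exist without any solution being computable.
The gap between the sufficient condition of \cite{chen2023} and solvability is therefore inherent in the problem.
A complete design method must restrict the plants, give up the global requirement, or change the class of controllers.
Our construction leaves open the cases of low dimension and of regressors containing all monomials up to a given total degree.

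\end{document}
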